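# Superlinear convergence of hybrid methods with Jacobian corrections for nonlinear least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The hybrid method of Lukšan and Vlček minimizes $F(x)=(1/2)f^T(x)f(x)$, $x\in R^n$, $f\in R^m$, by solving linear least squares problems with a corrected Jacobian matrix. We determine when it converges Q-superlinearly. We consider the unscaled method with dog-leg steps and full rank matrices, smooth residuals, and a minimizer with a nonzero residual and a positive definite Hessian matrix. Convergence to such a point is Q-superlinear if and only if the relative residuals of the linear subproblems stay away from zero. For $m=n$ this never happens, and the rate is exactly R-linear. For $m>n$ it happens from all nearby starting points if the Jacobian matrix has full rank at the minimizer. It can fail from other starting points, even for a convex quadratic $F$. We also show how one additional constant residual can be used to restore superlinear convergence.

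## 1 Introduction

We are concerned with minimization of the sum of squares

$$F(x)=\frac12 f^T(x)f(x), \tag{1}$$

where $f$ is a continuously differentiable mapping from an open subset of $R^n$ into $R^m$, $m\ge n$. Let $J$ be the Jacobian matrix of $f$, and let $g=J^Tf$ and $G$ be the gradient and the Hessian matrix of $F$. Subscripts $i$ and $*$ indicate values at an iterate $x_i$ and at a point $x_*$. We write $e_i=x_i-x_*$, $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. When a single iteration is discussed, $i$ is dropped and $+$ stands for $i+1$. Norms are Euclidean or spectral, and $\preceq$ is the semidefinite order.

**Assumption A1** The second derivatives of $f$ are Lipschitz continuous near $x_*$, $g_*=0$, and $G_*$ is positive definite.

**Assumption A2** The residual $f_*$ is nonzero.

**Assumption A3** The matrix $J_*$ has full column rank.

**Remark 1.** Since $J_*^Tf_*=0$, all three assumptions can hold together only if $m>n$. For $m=n$, Assumptions A1 and A2 describe a nondegenerate local minimizer of $\|f\|$ that does not solve the system $f(x)=0$.

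Hybrid methods [1], [5] leave the Gauss–Newton method when the relative decrease of $F$ is small, in order to obtain superlinear convergence under Assumption A2. Lukšan and Vlček [7] proposed a hybrid method which corrects the Jacobian matrix itself. Its subproblem is always the minimization of $\|f+Ad\|$, and $A$ is updated so that

$$A_+^TA_+s=y,\qquad A_+^Tf_+=g_+ . \tag{2}$$

The method is derived and tested in Sections 8 and 10 of the report of Lukšan, Matonoha and Vlček [6]. That report states a superlinear convergence theorem for the simple hybrid method with Hessian approximations, but none for this method. For related factorized updates, local superlinear convergence is known for unit steps and an initial matrix close to $G_*$ [12], [13]. A hybrid method starts from $J^TJ$, which need not be close to $G_*$.

We ask whether the second condition in (2), which makes the subproblem a linear least squares problem, can destroy superlinear convergence. It can, and we find exactly when it does. The following results concern the unscaled dog-leg method with full rank matrices, under Assumptions A1 and A2.

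- Convergence to $x_*$ is always at least R-linear. It is Q-superlinear if and only if $\liminf_i\min_d\|f_i+A_id\|/\|f_i\|>0$ (Theorems 1 and 3).
- If $m=n$, convergence to $x_*$ is never superlinear (Theorem 4). If $J_*$ has rank $n-1$ and the initial radius is small, appending a constant residual makes the same method superlinear from a set of starting points of density one at $x_*$ (Theorem 5).
- Under Assumption A3, convergence is superlinear from all nearby starting points, however large $G_*-J_*^TJ_*$ is. Closeness of the starting point cannot be omitted (Theorems 6 and 7).

Section 8 gives two inexpensive modifications which exclude the failures.

## 2 Trust region methods with least squares models

Let $A_i\in R^{m\times n}$ have full column rank and satisfy $A_i^Tf_i=g_i\ne0$. Put $B_i=A_i^TA_i$ and

$$Q_i(d)=\tfrac12\|f_i+A_id\|^2-\tfrac12\|f_i\|^2=g_i^Td+\tfrac12d^TB_id .$$

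The dog-leg path [9] consists of the segments from $0$ to $d_i^C$ and from $d_i^C$ to $d_i^N$, where

$$d_i^C=-\frac{g_i^Tg_i}{g_i^TB_ig_i}\,g_i,\qquad d_i^N=-B_i^{-1}g_i . \tag{3}$$

The norm increases along this path [8, Lemma 4.2].

**Definition 1.** Let $0<\underline\rho<1$, $0<\underline\beta\le\overline\beta<1<\overline\gamma$ and $0<\Delta_1\le\overline\Delta$. An iteration of the dog-leg method has three parts.

(T1) If $\|d_i^N\|\le\Delta_i$, then $d_i=d_i^N$. Otherwise $d_i$ is the point of the dog-leg path with norm $\Delta_i$.

(T2) Let $\rho_i=(F(x_i+d_i)-F_i)/Q_i(d_i)$. If $\rho_i\ge\underline\rho$, the step is accepted and $x_{i+1}=x_i+d_i$. Otherwise $x_{i+1}=x_i$. The set of indices of accepted steps is denoted by $N_2$.

(T3) The new radius satisfies

$$\begin{aligned}\underline\beta\|d_i\|&\le\Delta_{i+1}\le\overline\beta\|d_i\| &&\text{if } i\notin N_2,\\ \|d_i\|&\le\Delta_{i+1}\le\min(\overline\gamma\|d_i\|,\overline\Delta) &&\text{if } i\in N_2 .\end{aligned} \tag{4}$$

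The radius rule of [6] is a special case of (4). The dog-leg step satisfies the Cauchy decrease condition [8, Section 4.2]

$$-Q_i(d_i)\ge\tfrac12\|g_i\|\min(\Delta_i,\|g_i\|/\|B_i\|). \tag{5}$$

We denote $u_i=f_i/\|f_i\|$, $P_i=I-u_iu_i^T$ and $p_i=A_i^Tu_i=g_i/\|f_i\|$. Two quantities will decide the rate of convergence. The first is the relative residual $r_i=\min_d\|f_i+A_id\|/\|f_i\|$ of the subproblem, for which

$$1-r_i^2=p_i^TB_i^{-1}p_i=-g_i^Td_i^N/\|f_i\|^2 . \tag{6}$$

The second is the smallest singular value $\sigma_i$ of $P_iA_i$. By (6) and the Cauchy–Schwarz inequality,

$$W_i:=A_i^TP_iA_i=B_i-p_ip_i^T\succeq r_i^2B_i . \tag{7}$$

## 3 Simple hybrid method with Jacobian corrections

We first put the update into a form suitable for analysis. Let

$$\hat y=y-p_+p_+^Ts,\qquad \bar W=A^TP_+A .$$

**Lemma 1.** *Let $P_+As\ne0$, $\hat y^Ts>0$ and $q=P_+As/\|P_+As\|$. Exactly two matrices $A_+$ satisfy (2) and have all columns of $A_+-A$ in the plane spanned by $f_+$ and $As$. They are*

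$$A_+=(I-u_+u_+^T-qq^T)A+u_+p_+^T\pm\frac{q\hat y^T}{\sqrt{\hat y^Ts}} . \tag{8}$$

*For both signs, $W_+$ is the BFGS update of $\bar W$:*

$$W_+=\bar W-\frac{\bar Wss^T\bar W}{s^T\bar Ws}+\frac{\hat y\hat y^T}{\hat y^Ts}. \tag{9}$$

**Proof** The vectors $u_+,q$ form an orthonormal basis of the plane. Hence $A_+=(I-u_+u_+^T-qq^T)A+u_+a^T+qb^T$ with some $a,b\in R^n$. The second condition in (2) means $a=p_+$. Since $As$ lies in the plane, the first condition then reads $bb^Ts=\hat y$, which gives (8). Formula (9) follows from (8), because $A^Tq=\bar Ws/\sqrt{s^T\bar Ws}$. □

The update of [6, Theorems 14 and 15] with scaling parameter $\gamma=1$ satisfies (2) and changes $A$ only in this plane. It therefore coincides with (8). The condition $\hat y^Ts>0$ is the strict form of inequality (97) in [6].

**Description 1.** Let $0<\vartheta<1$, $\underline c\ge0$ and $A_1=J_1$. Use Definition 1 with the following matrices. If $i\notin N_2$, set $A_{i+1}=A_i$. If $i\in N_2$ and

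$$F_i-F_{i+1}<\vartheta F_i,\qquad \hat y_i^Ts_i>\underline c\|\hat y_i\|^2,\qquad P_{i+1}A_is_i\ne0, \tag{10}$$

compute $A_{i+1}$ by (8). In the remaining case *restart*, that is, set $A_{i+1}=J_{i+1}$.

A *run* is an infinite sequence generated in this way, with $g_i\ne0$ and with all $A_i$ of full column rank, as (3) requires. We always assume $\underline c\|G_*\|<1$.

**Remark 2.** The choice $\underline c=0$ gives the method of [6, Description 4], completed by a restart whenever the update is undefined. A positive $\underline c$ is the usual safeguard for global convergence. With it, an update increases $\mathrm{Tr}\,B_i$ by at most $\|J_{i+1}\|^2+1/\underline c$. If $J$ is bounded, this gives the growth condition $\|B_i\|=O(i)$ used by Powell [10]. We do not need this fact below.

The recursion for $W$ differs from the BFGS recursion by the passage from $W$ to $\bar W$. The next lemma estimates its effect.

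**Lemma 2.** *Let $\eta=\|P_+-P\|$. Then $\eta\le\|f_+-f\|/\|f\|$ and $\bar W\preceq W+pp^T$. For all $d\in R^n$,*

$$\|P_+Ad\|\ge(1-\eta)\|PAd\|-\eta\|p\|\|d\|, \tag{11}$$

$$\|P_+Ad\|\ge(1-\eta/r)\|PAd\|\qquad\text{if } r>0. \tag{12}$$

**Proof** The number $\eta$ is the sine of the angle between $f$ and $f_+$, so $\eta=\|P_+(f-f_+)\|/\|f\|$. Next, $\bar W\preceq A^TA=W+pp^T$. Finally, $\|P_+Ad\|\ge\|PAd\|-\eta\|Ad\|$. Here $\|Ad\|\le\|PAd\|+|p^Td|$, and also $\|Ad\|\le\|PAd\|/r$ by (7). □

## 4 Linear and local convergence

Assumptions A1 and A2 hold throughout Sections 4 and 5. Let $U=\{x:\|x-x_*\|<\varepsilon\}$ be so small that $G$ is uniformly positive definite and Lipschitz continuous on $U$, and $F-F_*<\vartheta F_*$ on $U$. The letter $C$ denotes positive constants, which may change from line to line. They depend only on the problem, on the parameters of the method and, where it appears, on the number $K$ in Theorem 1.

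For $x_i\in U$ put $\phi_i=\sqrt{F_i-F_*}$. These numbers are nonincreasing, and each of $\phi_i$, $\|e_i\|$, $\|g_i\|$ is at most $C$ times any other. If $i\in N_2$ and $x_i,x_{i+1}\in U$, then

$$\|s_i\|+\|p_i\|+\eta_i\le C\phi_i,\qquad \|\hat y_i-G_*s_i\|\le C\phi_i\|s_i\|. \tag{13}$$

We use the normalized quantities

$$R_i=G_*^{-1/2}W_iG_*^{-1/2},\qquad \bar R_i=G_*^{-1/2}\bar W_iG_*^{-1/2},\qquad \mu_i=\sqrt{\min(1,\lambda_{\min}(R_i))},$$

$$z_i=\frac{G_*^{1/2}s_i}{\|G_*^{1/2}s_i\|},\qquad w_i=\frac{G_*^{-1/2}\hat y_i}{\|G_*^{1/2}s_i\|},\qquad \chi_i=\|w_i-z_i\|\le C\phi_i .$$

By (13) and $\underline c\|G_*\|<1$, we can decrease $\varepsilon$ so that $\chi_i\le1/8$ and the first two conditions in (10) hold for all such steps. A restart within $U$ can then occur only if $\bar R_i$ is singular. Formula (9) becomes

$$R_+=\bar R-\frac{\bar Rzz^T\bar R}{z^T\bar Rz}+\frac{ww^T}{w^Tz}. \tag{14}$$

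The following lemma combines Lemma 2 with Fletcher's observation [4] that the BFGS update moves eigenvalues toward one.

**Lemma 3.** *There is a constant $C_1$ such that, if $i\in N_2$ and $x_i,x_{i+1}\in U$, then*

$$\mu_{i+1}\ge(1-C_1\phi_i)\mu_i-C_1\phi_i^2, \tag{15}$$

$$\mu_{i+1}\ge(1-C_1\phi_i/r_i)\mu_i\qquad\text{if } r_i>0. \tag{16}$$

*If one of the right-hand sides is positive, update (8) is used. Whenever (8) is used,*

$$\|R_{i+1}\|\le\max(1,\|R_i\|)+C_1\phi_i. \tag{17}$$

**Proof** (a) Suppose that (8) is used, and let $S$ consist of the first two terms in (14). Since $v^TSv=\min_t\,(v-tz)^T\bar R(v-tz)$, we have

$$\lambda_{\min}(\bar R)(I-zz^T)\preceq S\preceq\|\bar R\|(I-zz^T).$$

Moreover, $\|ww^T/w^Tz-zz^T\|\le(3\chi+\chi^2)/(1-\chi)\le4\chi$. Put $\bar\mu=\sqrt{\min(1,\lambda_{\min}(\bar R))}$. Then

$$R_+\succeq\bar\mu^2\Big(I-zz^T+\frac{ww^T}{w^Tz}\Big)\succeq(1-4\chi)\bar\mu^2I,\qquad \|R_+\|\le\max(1,\|\bar R\|)+4\chi .$$

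The first relation gives $\mu_+\ge(1-4\chi)\bar\mu$. The second gives (17), because $\|\bar R\|\le\|R\|+C\phi^2$ by Lemma 2.

(b) Inequalities (11)–(13) imply

$$\bar\mu\ge(1-C\phi)\mu-C\phi^2,\qquad \bar\mu\ge(1-C\phi/r)\mu .$$

Take $C_1$ sufficiently large. If the right-hand side of (15) or (16) is positive, then $\bar\mu>0$, so (8) is used and the inequality follows from (a). If it is not positive, the inequality is trivial. □

The next theorem corresponds to [6, Theorem 2], where boundedness of the matrices is assumed. Part (a) of its proof is Powell's radius estimate [10].

**Theorem 1.** (Linear convergence) *Suppose that $\|A_k\|\le K$, $\phi_k\le K\Delta_k$, and $x_i,\,x_i+d_i\in U$ for $i\ge k$. There are constants $C$ and $0<\theta<1$, depending on the iterates only through $K$, such that*

$$\|A_i\|\le C,\qquad \phi_i\le C\Delta_i,\qquad \phi_{i+1}\le\theta\phi_i\ \text{ if } i\in N_2 \tag{18}$$

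*for $i\ge k$, as long as the iteration continues. If it continues forever, then $\limsup\|e_i\|^{1/i}<1$. The same holds if further restarts are inserted at accepted steps.*

**Proof** (a) Let $M_i=\max(1,\|B_k\|,\dots,\|B_i\|)$. We show that

$$\Delta_i\ge\phi_i/(CM_i). \tag{19}$$

This holds for $i=k$. Since $B_i\succeq0$, we have $F(x_i+d_i)-F_i\le Q_i(d_i)+C\|d_i\|^2$. By (5), a rejected step therefore satisfies

$$\|g_i\|\min(\|d_i\|,\|g_i\|/M_i)\le C\|d_i\|^2,$$

so $\Delta_{i+1}\ge\underline\beta\|d_i\|\ge\phi_i/(CM_i)$. An accepted step $d_i=d_i^N$ gives $\Delta_{i+1}\ge\|g_i\|/M_i$. Any other accepted step gives $\Delta_{i+1}\ge\Delta_i$. As $\phi_i/M_i$ is nonincreasing, (19) follows by induction.

(b) Let $k_1<k_2<\dots$ be the elements of $N_2$ not less than $k$. Write $a_j=\phi_{k_j}$ and $m_j=M_{k_j}$. By (T2), (5) and (19), $\phi_i^2-\phi_{i+1}^2\ge\phi_i^2/(CM_i)$ for $i\in N_2$. Using also (7), (17) and the boundedness of $J$ on $U$, we obtain

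$$a_{j+1}\le a_j\exp\Big(-\frac1{Cm_j}\Big),\qquad M_i\le C\Big(1+\sum_{k_j<i}a_j\Big).$$

We apply these two inequalities alternately. From $a_j\le C$ we get $m_j\le Cj$, and hence $a_j\le Cj^{-\alpha}$ for some $0<\alpha<1$. This gives $m_j\le Cj^{1-\alpha}$, and hence $a_j\le C\exp(-j^\alpha/C)$. The last bound is summable, so $M_i\le C$. This proves (18).

(c) If $j$ steps are accepted and $l$ are rejected between the indices $k$ and $i=k+j+l$, then

$$\phi_i\le\theta^j\phi_k,\qquad \phi_i\le C\Delta_i\le C\overline\Delta\,\overline\gamma^{\,j}\overline\beta^{\,l}.$$

Choose $0<\nu<1$ with $\theta^{1-\nu}\overline\gamma^{\,\nu}<1$. The weighted geometric mean of the two bounds is $\phi_i\le C(\theta^{1-\nu}\overline\gamma^{\,\nu})^j\,\overline\beta^{\,\nu l}$, which decreases geometrically in $i$. □

**Remark 3.** Theorem 1 applies, with some $k$ and $K$, to every run converging to $x_*$. Indeed, $N_2$ is infinite because $x_i\ne x_*$, and $s_i\to0$ together with (4) gives $\Delta_i\to0$. By (18), we also have $\sigma_i/C\le\mu_i\le C\sigma_i$.

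**Lemma 4.** *Under the hypotheses of Theorem 1, put $C_2=4C_1/(1-\theta)$. Let $l\ge k$ satisfy $C_2\phi_l\le1$ and $\mu_l\ge C_2\phi_l^2>0$. Then Description 1 makes no further restart, and $\mu_i\ge\mu_l/2$ for all $i\ge l$.*

**Proof** Put

$$b_i=\mu_l-C_1\sum_{j\in N_2,\ l\le j<i}(\phi_j\mu_l+\phi_j^2).$$

By (18), $\mu_l/2\le b_i\le\mu_l$. If $\mu_i\ge b_i$ and $i\in N_2$, the right-hand side of (15) is at least $b_{i+1}>0$. Thus (8) is used and $\mu_{i+1}\ge b_{i+1}$. Rejected steps change neither $\mu_i$ nor $b_i$, so the assertion follows by induction. □

**Theorem 2.** (Local convergence) *There are numbers $\delta>0$ and $L>0$ with the following property. If*

$$0<\|e_1\|\le\min(\delta,\Delta_1),\qquad \|d_1\|\le\delta,\qquad \sigma_1\ge L\|e_1\|^2, \tag{20}$$

*then Description 1 either reaches $x_*$ in finitely many steps, or generates a run converging to $x_*$ with $\inf_i\sigma_i>0$.*

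**Proof** Suppose that $\|e_i\|<\varepsilon/2$ and $\|d_i\|<\varepsilon/2$, so that $x_i+d_i\in U$. If the step is rejected, both inequalities persist. If it is accepted, then $\|e_{i+1}\|\le C\phi_1$ and $\Delta_{i+1}\le\overline\gamma\|s_i\|\le C\phi_1$. For small $\delta$, all iterates and trial points therefore remain in $U$.

Theorem 1 now applies with $k=1$ and with $K$ independent of the starting point. For small $\delta$ and large $L$, Lemma 4 applies with $l=1$. It bounds $\sigma_i$ away from zero. Since $B_i\succeq W_i$, the matrices $A_i$ keep full rank, so the iteration can stop only at $x_*$. □

## 5 Superlinear convergence

**Theorem 3.** (Superlinear convergence) *Let a run converge to a point $x_*$ satisfying Assumptions A1 and A2. The following statements are equivalent.*

1. *The convergence is Q-superlinear.*
2. *$r_i\to1$.*
3. *$r_i\ge\|e_i\|^{1/2}$ for all large $i$.*
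4. *$\liminf\sigma_i>0$.*
5. *The sequence $\sigma_i/\|e_i\|^2$ is unbounded.*

The condition $\liminf r_i>0$ lies between statements 2 and 3, so it is equivalent to them as well. Statements 4 and 5 show a gap: either $P_iA_i$ eventually has uniformly full rank, or its smallest singular value is $O(\|e_i\|^2)$.

**Proof** (a) *1 implies 2.* All late steps are accepted and $\|d_i\|/\|e_i\|\to1$. Hence $\|d_{i+1}\|<\|d_i\|\le\Delta_{i+1}$ for large $i$, so $d_{i+1}=d_{i+1}^N$. Thus $d_i^N\to0$, and (6) gives $r_i\to1$.

(b) Clearly 2 implies 3. If 3 holds, then $\mu_i>0$ for large $i$ by (7). Moreover, $\phi_i/r_i\le C\phi_i^{1/2}$, which is summable over $N_2$ by (18). Multiplying the inequalities (16), we obtain 4.

Clearly 4 implies 5. Conversely, 5 provides an index $l$ to which Lemma 4 applies, and this gives 4.

It remains to derive 1 from 4. Put $E_i=B_i-G_*$. We establish the Dennis–Moré condition [3] first for accepted steps, and then for rejected steps, at which no update is made.

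(c) By statement 4 and Lemma 3, all late accepted steps use (8). The matrices $R_i$ and $R_i^{-1}$ are eventually bounded. Also $\|\bar R_i-R_i\|\le C\phi_i$, since $\bar W-W=A^T(P_+-P)A$.

We use the function $\psi(R)=\mathrm{Tr}\,R-\ln\det R\ge n$ of Byrd and Nocedal [2]. Put $a_i=z_i^T\bar R_iz_i$. From (14), $\det R_{i+1}=(w_i^Tz_i/a_i)\det\bar R_i$, and therefore

$$\psi(R_{i+1})=\psi(R_i)-(a_i-1-\ln a_i)-\frac{\|\bar R_iz_i-a_iz_i\|^2}{a_i}+O(\phi_i)$$

for large $i\in N_2$. Both subtracted terms are nonnegative and $\sum_{i\in N_2}\phi_i<\infty$, so both tend to zero. Thus $\bar R_iz_i-z_i\to0$, and then $R_{i+1}-R_i\to0$ by (14). Since $B_i-W_i\to0$, we conclude that

$$\|E_is_i\|/\|s_i\|\to0\quad(i\in N_2),\qquad E_{i+1}-E_i\to0. \tag{21}$$

(d) Let $k_1<k_2<\dots$ enumerate the large elements of $N_2$. We have $e_{k_j}=-\sum_{l\ge0}s_{k_{j+l}}$, and $\|s_{k_{j+l}}\|\le C\theta^l\|e_{k_j}\|$ by (13) and (18). Hence

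$$\frac{\|E_{k_j}e_{k_j}\|}{\|e_{k_j}\|}\le C\sum_{l\ge0}\theta^l\,\frac{\|E_{k_j}s_{k_{j+l}}\|}{\|s_{k_{j+l}}\|}.$$

The quotients on the right are uniformly bounded. For fixed $l$ they tend to zero by (21), because $E_i$ changes only at accepted steps. By dominated convergence, the left-hand side tends to zero.

Rejected steps change neither $x_i$ nor $B_i$, so $E_ie_i=o(\|e_i\|)$ along the whole sequence. Since $g_i=G_*e_i+o(\|e_i\|)$ and $B_i^{-1}$ is bounded,

$$d_i^N=-e_i+o(\|e_i\|),\qquad E_id_i^N=o(\|d_i^N\|). \tag{22}$$

(e) Given $i$, let $k$ be the first element of $N_2$ with $k\ge i$. The vectors $s_k$ and $d_i$ lie on the same dog-leg path, and $\|s_k\|\le\|d_i\|$. Consequently $d_i=as_k+bd_i^N$ with $a,b\ge0$. Since $(d_i^C)^Td_i^N>0$, we have $s_k^Td_i^N\ge0$. Thus $a\|s_k\|\le\|d_i\|$ and $b\|d_i^N\|\le\|d_i\|$.

As $E_i=E_k$, relations (21) and (22) give $E_id_i=o(\|d_i\|)$. It follows that

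$$F(x_i+d_i)-F_i-Q_i(d_i)=o(\|d_i\|^2).$$

By (5) and $\|d_i\|\le\|d_i^N\|=O(\|g_i\|)$, the ratio $-Q_i(d_i)/\|d_i\|^2$ is bounded away from zero. Hence $\rho_i\to1$, and all late steps are accepted.

(f) If $\|d_i\|=\Delta_i$ held for all large $i$, then $\|s_i\|$ would eventually be nondecreasing by (4), which is impossible. So $d_i=d_i^N$ for arbitrarily large $i$. For a sufficiently large such index, (22) gives $\|d_{i+1}^N\|<\|d_i\|\le\Delta_{i+1}$. By induction $d_i=d_i^N$ for all large $i$, and (22) yields $e_{i+1}=o(\|e_i\|)$. □

## 6 Square systems

If $m=n$, every subproblem is consistent, so $r_i=0$ and Theorem 3 excludes Q-superlinear convergence. The next theorem excludes R-superlinear convergence too. Its first part does not depend on the update. It thus also covers the structured corrections $A=J+L$ with $L^Tf=0$ of Sheng and Zou [11], described in [6, Section 9].

**Theorem 4.** *Let $m=n$. Let an infinite sequence be generated by Definition 1 with arbitrary nonsingular matrices satisfying $A_i^Tf_i=g_i\ne0$, and let it converge to a point $x_*$ satisfying Assumptions A1 and A2. Then $\|d_i^N\|\to\infty$ and*

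$$\limsup_{i\to\infty}\|e_i\|^{1/i}\ge\underline\beta .$$

*For a run of Description 1, this upper limit is less than one, and the indices of rejected steps have positive lower density.*

**Proof** Since $r_i=0$, formula (6) gives $\|d_i^N\|\ge\|f_i\|^2/\|g_i\|\to\infty$. Hence $\|d_i\|=\Delta_i$ for large $i$. Let $l_i$ be the number of rejected steps before iteration $i$. By (4), there is $b>0$ such that $\Delta_i\ge b\underline\beta^{\,l_i}$. For all large $i$ in the infinite set $N_2$, we obtain from (13)

$$b\underline\beta^{\,i}\le b\underline\beta^{\,l_i}\le\Delta_i=\|s_i\|\le C\|e_i\| .$$

This proves the first part.

For Description 1, the right-hand side is bounded by a decreasing geometric sequence, by Theorem 1. Hence there is $a>0$ with $l_i\ge ai$ for large $i\in N_2$. All steps between consecutive elements of $N_2$ are rejected, so $\liminf l_i/i>0$ along the whole sequence. □

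One might attribute this failure to the singularity of $J_*$. To see that the number of rows is responsible, fix $\tau\ne0$ and consider the extended residual

$$f^\tau(x)=\begin{bmatrix}f(x)\\ \tau\end{bmatrix}. \tag{23}$$

This changes neither $g$, nor $G$, nor $J^TJ$. Since $(f^TJd)^2\le\|f\|^2\|Jd\|^2$, at the starting point and after each restart the extended problem has

$$W=J^TJ-\frac{gg^T}{\|f\|^2+\tau^2}\succeq\frac{\tau^2}{\|f\|^2+\tau^2}\,J^TJ . \tag{24}$$

**Theorem 5.** *Let $m=n$, let Assumptions A1 and A2 hold, and let $J_*$ have rank $n-1$. Apply Description 1 to $f^\tau$ with a fixed, sufficiently small $\Delta_1$. Then the method converges to $x_*$ finitely or Q-superlinearly from every point of the ball $\|x_1-x_*\|\le t$ outside a subset of relative volume $O(t)$, as $t\to0$.*

**Proof** By (24) and the boundedness of $J$, we have $\sigma_1\ge|\det J_1|/C$. Take $\Delta_1\le\delta$, where $\delta$ is given by Theorem 2 for $f^\tau$. Theorems 2 and 3 then apply to every start with

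$$0<\|e_1\|\le\Delta_1,\qquad |\det J_1|\ge CL\|e_1\|^2 .$$

Let $v$ span the null space of $J_*$. The left null space is spanned by $f_*$, so the adjugate of $J_*$ equals $\alpha vf_*^T$ with $\alpha\ne0$. By Jacobi's formula, the derivative of $\det J$ at $x_*$ in the direction $v$ is

$$\alpha f_*^Tf''(x_*)[v,v]=\alpha\,v^T(G_*-J_*^TJ_*)v=\alpha\,v^TG_*v\ne0 .$$

Thus $\det J_1=a^Te_1+O(\|e_1\|^2)$ with a vector $a\ne0$. The excluded points of the ball therefore lie in a slab of width $O(t^2)$. □

## 7 Overdetermined systems

**Theorem 6.** *Let Assumptions A1–A3 hold and let $\Delta_1$ be fixed. From every starting point sufficiently close to $x_*$, Description 1 converges to $x_*$ finitely or Q-superlinearly.*

**Proof** As $x_1\to x_*$, both $B_1$ and $W_1$ tend to the positive definite matrix $J_*^TJ_*$. Hence $\sigma_1$ stays away from zero and $\|d_1\|\le\|d_1^N\|\to0$. So (20) holds, and Theorems 2 and 3 apply. □

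Mere convergence to $x_*$ is not sufficient here, even if $J$ has full rank everywhere. Write $x=(\xi,\zeta)^T$, let $t>0$ be small, and define on the disc $\|x\|<1/2$

$$h(x)=(\zeta-\xi^2)(t^2-\zeta),\qquad f(x)=\Big(\sqrt{1+\tfrac32\zeta^2-h(x)^2},\ \ \xi,\ \ h(x)\Big)^T. \tag{25}$$

Then $F(x)=\frac12(1+\xi^2+\frac32\zeta^2)$ and $x_*=0$.

**Theorem 7.** *The Jacobian matrix of (25) has full column rank everywhere on the disc. Let $\underline\beta<1/4\le\overline\beta$ and $\overline\gamma\ge2$. For all sufficiently small $t$, there is a run of Description 1 with*

$$x_1=(t,t^2)^T,\qquad x_{2j}=x_{2j+1}=(2^{-j}t,\ 4^{-j}t^2)^T,\quad j\ge1 .$$

*The radius is doubled after each accepted step and multiplied by $1/4-O(t^2)$ after each rejected step.*

**Proof** (a) The second row of $J$ is $(1,0)$, so $J$ has full rank whenever $\partial f/\partial\zeta\ne0$. For $\zeta\ne0$ this follows from $f^T\partial f/\partial\zeta=\frac32\zeta$. For $\zeta=0$ it follows from $\partial h/\partial\zeta=t^2+\xi^2$.

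(b) We show by induction that each odd iteration begins in the following state:

- $x=(\xi,\xi^2)^T$ with $0<\xi\le t$, and $\Delta=\|g\|/2$;
- $A$ has rank two and its third row is zero;
- $B=\mathrm{diag}(1,0)+O(t)$.

All $O$-terms are uniform in the iteration index. We choose $\Delta_1=\|g_1\|/2$. Both factors of $h$ vanish at $x_1$, so $\nabla h(x_1)=0$. The rows of $J_1$ are therefore $(0,O(t^2))$, $(1,0)$ and $(0,0)$, and the claim holds for $i=1$.

(c) In such a state, $g=(\xi,\frac32\xi^2)^T$ and $\|d^C\|=(1+O(t))\|g\|>\Delta$. Hence $d=-g/2$. The actual and predicted decreases both equal $\frac38\|g\|^2(1+O(t))$, so $\rho=1+O(t)$. The step is accepted and $x_+=(\xi/2,\xi^2/4)^T$. We double the radius, so $\Delta_+=\|g\|$. Moreover,

$$s=-\tfrac\xi2\big(1,\tfrac32\xi\big)^T,\qquad y=-\tfrac\xi2\big(1,\tfrac94\xi\big)^T,\qquad g_+=\tfrac\xi2\big(1,\tfrac34\xi\big)^T,$$

and $\hat y=y+O(\xi^3)$.

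The first two conditions in (10) hold for small $t$, since $\underline c<1/\|G_*\|=2/3$. The third follows from (11), because $\|PAs\|=(1+O(t))\|s\|$ and $\eta=O(t)$. Thus (8) is used.

Since $h(x_+)=0$, the vectors $u_+$ and $q$ span the plane of vectors with zero third component. The first term in (8) therefore vanishes, the third row of $A_+$ is zero, and

$$B_+=p_+p_+^T+\frac{\hat y\hat y^T}{\hat y^Ts}=\mathrm{diag}(1,0)+O(t).$$

This matrix is nonsingular, because $g_+$ and $y$ are linearly independent. In particular, $f_+$ lies in the range of $A_+$, so $r_+=0$.

(d) By (6), $\|d_+^N\|\ge1/\|g_+\|>\Delta_+$. With $a=\xi/2$, the next trial step therefore has norm $\Delta_+=2a\sqrt{1+9a^2}$. Since $\|x_+\|=a\sqrt{1+a^2}$, we obtain

$$2F(x_++d_+)-1\ge(\Delta_+-\|x_+\|)^2\ge a^2(1+9a^2)>a^2\big(1+\tfrac32a^2\big)=2F(x_+)-1 .$$

The step is rejected. We take the new radius $\|g_+\|/2$, which corresponds to the reduction factor

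$$\frac14\sqrt{\frac{1+\frac94a^2}{1+9a^2}} .$$

For small $t$ this factor lies in $[\underline\beta,\overline\beta]$. The state described in (b) is restored with $\xi$ halved. □

**Remark 4.** The same calculation applies to the square system $f(x)=(\sqrt{1+\frac32\zeta^2},\ \xi)^T$. It gives explicit runs of the kind treated in Theorem 4, starting arbitrarily close to $x_*$.

## 8 Modified hybrid methods

Theorem 3 suggests two ways of excluding the failures. One is to detect a small $r_i$, which is available from the orthogonal decomposition of the subproblem. The other is to remove the passage from $W$ to $\bar W$.

**Description 2.** Choose $0<\underline r<1$. Proceed as in Description 1, but restart also when the matrix computed by (8) is rank deficient or gives $r_{i+1}<\underline r$.

**Description 3.** Apply Description 1 to the extended residual (23), with one change. In (8) and (10), including the definition of $q$, replace $A$ by $\Omega A$. Here $\Omega$ is the Householder reflection with $\Omega u=u_+$, or $\Omega=I$ if $u=u_+$.

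By Lemma 1, the updates of both methods satisfy (2). Each update costs $O(mn)$ operations.

**Theorem 8.** *Let $x_*$ satisfy Assumption A1.*

*(a) If Assumptions A2 and A3 hold, every run of Description 2 converging to $x_*$ converges Q-superlinearly.*

*(b) Every run of Description 3 converging to $x_*$ converges Q-superlinearly.*

**Proof** (a) Theorem 1 applies, since it allows further restarts. Suppose that there are infinitely many restarts. At the restart points $W_l\to J_*^TJ_*$, so $\mu_l\ge\mu_0$ for some $\mu_0>0$ and all late restart indices $l$.

Take such an $l$ large and repeat the induction of Lemma 4. Each matrix computed by (8) has $\mu_{i+1}\ge\mu_0/2$. It thus has full rank, and by (6) and (7)

$$1-r_{i+1}^2\le\|p_{i+1}\|^2/\sigma_{i+1}^2\le C\phi_l^2/\mu_0^2<1-\underline r^2 .$$

So it passes the new test. No later restart occurs, which is a contradiction.

Hence the run eventually follows Description 1 and has $r_i\ge\underline r$. The proof of Theorem 3 uses only a tail of the run, and it gives the assertion.

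(b) The extended residual satisfies Assumption A2. Since $P_+\Omega=\Omega P$, formula (9) now holds with $\bar W=W$. By (24), $W$ is positive definite at the start and after every restart, and (9) preserves this property. Therefore all late accepted steps use the update.

Part (a) of the proof of Lemma 3 gives (17), so Theorem 1 remains valid. It also gives $\mu_{i+1}\ge(1-C\phi_i)\mu_i$, so $\liminf\sigma_i>0$. Parts (c)–(f) of the proof of Theorem 3 now apply with $\bar R_i=R_i$. □

The results lead to the following conclusions.

- Under Assumptions A1 and A2, the method loses superlinear convergence exactly when the residual comes arbitrarily close to the range of the corrected Jacobian matrix at late iterations. For square systems the residual always lies in this range.
- Under Assumptions A1–A3, a test on the residual of the subproblem removes the difficulty. Under Assumption A1 alone, one additional row and one reflection per update remove it.
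- We have not determined whether the failing starting points of an overdetermined problem with a full rank Jacobian matrix form a set of measure zero. Scaled updates, other step computations, and the unmodified method at zero residual minimizers are not covered.
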